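# How Much Basis Must Be Learned? The Sharp Size of Adaptive Spectral Representations for Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Basis Learning (ABLE) multiplies the Fourier modes by $M$ learned windows, and its cost grows with $M$. We determine how large $M$ must be for one layer to represent the solution operator of the Darcy equation. In every dimension $d\ge2$, for bounded measurable media and polynomially bounded weights, the basis size needed for accuracy $\varepsilon$ is $\Theta(\log^d(1/\varepsilon))$. Multipliers that do not depend on the medium attain this size. A fixed basis, or one computed pointwise from the medium, needs polynomially many windows. The lower bound is information-theoretic: any kernel layer built from features of individual points, attention included, needs $\Omega(\log^{d+1}(1/\varepsilon))$ bits of features per point, even for scalar media with two values. ABLE therefore attains the optimal feature size of this whole class while running on the FFT.

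## 1 Introduction

Many neural operators apply an integral kernel assembled from features of the two points it connects. The Fourier Neural Operator (Li et al., 2020) uses only their difference $x-y$. This makes it fast but translation invariant. Attention and graph kernels combine learned features of $x$ and $y$ more freely, usually at a higher price.

Zhao and Aviles-Rivero (2026) proposed an intermediate design. Their ABLE layer works in the Parseval frame $\sqrt{p(x,m)}\,e^{2\pi ik\cdot x}$, $m\le M$, where the density $p$ is learned. They show that it contains the Fourier layer strictly and raises its rank by a factor of up to $M$. They argue that the representation is a main bottleneck of spectral models, and they observe that small $M$ works well.

These results leave the quantitative questions open. How many windows does a PDE solution operator need? How much does learning them save? Would a more elaborate kernel need fewer features? We answer all three for the Darcy equation. Our contributions are the following.

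- **A small learned basis suffices.** Every uniformly elliptic Green's operator is within $\varepsilon$ of one ABLE layer with $O(\log^d(1/\varepsilon))$ windows and universal multipliers (Theorem 1).
- **No kernel layer needs fewer bits.** Recovering the Green's function from features of its two arguments requires $\Omega(\log^{d+1}(1/\varepsilon))$ bits per point, whatever rule combines them (Theorem 2). This is our main result.
- **Learning the basis gives an exponential gain.** The optimal basis size is $\Theta(\log^d(1/\varepsilon))$, while fixed and pointwise bases need $\varepsilon^{-c}$ windows (Theorem 3).

## 2 Related Work

**Spectral Operators and Product-Convolution Expansions.** Kovachki et al. (2021) prove error bounds for Fourier neural operators, and Lanthaler and Stuart (2023) give lower bounds on total parameter counts for general classes of operators. Sums of windowed convolutions are classical. Escande and Weiss (2016) obtain rates governed by the smoothness of the impulse response. Alger et al. (2018) convert such sums into hierarchical matrices. We use the opposite conversion and assume no smoothness.

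**Low-Rank Structure of Green's Functions.** Bebendorf and Hackbusch (2003) showed that separated blocks of a rough Green's function have $\varepsilon$-rank $O(\log^{d+1}(1/\varepsilon))$. Ma (2026) lowered the exponent to $d$. The width estimates of Jin (2026) and Hauck, Ma and Peterseim (2026) give the optimal exponent $d-1$, and Theorem 1 rests on them. Fan et al. (2018) build networks from hierarchical matrices.

**Labeling Schemes and Designed Media.** Our final entropy argument adapts the recursion of Gavoille, Peleg, Pérennes and Raz (2004) for distance labels in weighted trees. To use it we must prescribe the generalized polarization tensors (Ammari et al., 2012) of small inclusions. Earlier work hides inclusions with radial coatings (Ammari et al., 2013), constructs invisible perturbations by fixed points (Chesnel et al., 2015), and produces nonlocal interactions at unbounded contrast (Camar-Eddine and Seppecher, 2002).

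**Positioning of this work.** Rank bounds concern one block and separable formats. Theorem 2 allows arbitrary nonlinear kernels and shows that the costs of different scales add up. Its proof prescribes about $n^{2d-2}$ tensor entries at scale $e^{-Cn}$ and small contrast. Linearization at a constant medium reaches only about $n^d$ directions at that scale (Sarieddine and Jimenez, 2026), so for $d\ge3$ we need a nonlinear construction.

## 3 Methodology

**Problem Statement and Preliminaries.** Let $d\ge2$, $E=(0,1)^d$ and $0<a_-<a_+$. Let $\mathcal M$ be the set of measurable symmetric matrix fields with $a_-I\le a\le a_+I$. Let $\mathcal M_2\subset\mathcal M$ consist of the scalar fields with values in $\{a_-,a_+\}$. The Darcy problem
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }E,\qquad u=0\ \text{ on }\partial E,$$
has the solution $u(x)=\int_EG_a(x,y)f(y)\,dy$.

An *ABLE layer* with basis size $M$ and truncation $K$ is the integral operator with kernel
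$$\mathsf K(x,y)=\sum_{m,m'=1}^M\sqrt{p(x,m)}\;\Gamma_{mm'}(x-y)\sqrt{p(y,m')},\qquad \Gamma_{mm'}(z)=\sum_{|k|_\infty\le K}R(k;m,m')e^{2\pi ik\cdot z},$$
where $p\ge0$ and $\sum_mp(x,m)=1$. It is *non-crossing* if $R(k;m,m')=0$ for $m\ne m'$. A non-crossing layer costs $O(MN\log N)$ on $N$ grid points. The parameters may depend on $a$, and the layer acts linearly on $f$.

Upper bounds use a strong norm and lower bounds a weak one:
$$\|F\|_*=\max\Big\{\operatorname*{ess\,sup}_x\int|F|\,dy,\ \operatorname*{ess\,sup}_y\int|F|\,dx\Big\},\qquad\|F\|_1=\iint|F|\,dx\,dy .$$
The first dominates every $L^p\to L^p$ operator norm. The second is dominated by the $L^1\to L^1$, $L^\infty\to L^\infty$ and Hilbert–Schmidt norms.

Throughout, $\varepsilon$ is sufficiently small and $L=\log(1/\varepsilon)$. Constants $c,C>0$ depend on $d,a_-,a_+$ unless stated otherwise.

### 3.1 Fixed Multipliers, Learned Basis

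All dependence on the medium can be placed in the basis.

**Theorem 1 (A polylogarithmic basis suffices).** *There are $M\le CL^d$, $K\le\varepsilon^{-1/2}L^3$ and non-crossing multipliers with $|R|\le\varepsilon^{-C}$, all independent of the medium, with the following property. For every $a\in\mathcal M$, some density $p$ gives $\|\mathsf K-G_a\|_*\le\varepsilon$.* (Proof in Appendix A.1.)

The multipliers are multiples of smooth low-pass filters at $O(L)$ dyadic scales. Each scale uses $O(L^{d-1})$ windows.

### 3.2 Bits per Point: A Barrier for Every Kernel Layer

We now drop the bilinear form of the kernel. Each point carries $B$ bits, each offset $x-y$ carries $B'$ bits, and an arbitrary rule combines them.

**Theorem 2 (Feature complexity of Green's functions).** *Let $\kappa:E^2\times\{0,1\}^B\times\{0,1\}^B\times\{0,1\}^{B'}\to\mathbb C$ be Borel. Suppose that every $a\in\mathcal M_2$ admits Borel maps $\phi_a:E\to\{0,1\}^B$ and $\psi_a:\mathbb R^d\to\{0,1\}^{B'}$ with*
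$$\big\|\kappa\big(x,y,\phi_a(x),\phi_a(y),\psi_a(x-y)\big)-G_a(x,y)\big\|_1\le\varepsilon .$$
*Then $B\ge cL^{d+1}$ or $B'\ge\varepsilon^{-c}$.* (Proof in Appendix A.2–A.5.)

The features may be computed from the whole medium by any procedure. They can hold the queries, keys, values and normalizers of attention heads, or the node states of a graph kernel network. Network weights retrained for each medium can be stored in a constant $\psi_a$. Rounding the windows in Theorem 1 gives $B=O(L^{d+1})$ and $B'=0$, so the bound is sharp.

### 3.3 The Sharp Basis Size

**Theorem 3 (Lower bounds for ABLE).** *Fix $A>0$, and let $c$ depend also on $A$. Suppose every $a\in\mathcal M_2$ has an ABLE layer, possibly crossing, with basis size $M$, with $K,|R|\le\varepsilon^{-A}$, and with $\|\mathsf K-G_a\|_1\le\varepsilon$.*

1. *Then $M\ge cL^d$.*
2. *If $p(x,m)=P(x,a(x),m)$ for a function $P$ common to all media, then $M\ge\varepsilon^{-c}$. This includes every fixed basis.*
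3. *If $d\in\{2,3\}$ and $K\le\varepsilon^{-3/5}$, both conclusions also hold when the error is measured in the $L^2\to L^2$ operator norm.*

(Proof in Appendix A.6.)

## 4 Main Results & Discussion

| Representation | Worst-case size for accuracy $\varepsilon$ |
|---|---|
| Fixed windows, learned multipliers | $M\ge\varepsilon^{-c}$ |
| Windows depending on $(x,a(x))$, learned multipliers | $M\ge\varepsilon^{-c}$ |
| Learned windows, fixed non-crossing multipliers | $M=\Theta(L^d)$ |
| Learned windows, learned crossing multipliers | $M=\Theta(L^d)$ |
| Any kernel of pointwise features with $O(L)$ bits each | $\Theta(L^d)$ features |

**Where the gain comes from.** Once the basis is learned, neither learned multipliers nor crossing nor a nonlinear kernel improves the order. The second row shows that the windows must see more than the local value of the medium.

**Why the exponent is $d+1$.** The hard media have about $L$ scales. At each scale, two groups of $r\asymp L^{d-1}$ points must recover $r^2$ numbers of about $L$ bits each. That costs $rL$ bits per point, and the proof shows that bits spent on one scale cannot serve another.

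## 5 Conclusion

One adaptive spectral layer represents every uniformly elliptic Green's operator with $\Theta(\log^d(1/\varepsilon))$ windows. This is exponentially fewer than a fixed basis needs, and no other way of combining pointwise features improves the order. For this class of operators, the case for learning the basis is therefore a theorem.

---

## Appendix A. Theorem and proof

### Notations

The unit ball is $\mathbb B$, and $\mathbb B(z,\varrho)$ is a general ball. For a ball $N$, let $\mathcal H(N)$ be the space of complex harmonic functions modulo constants, with norm $\|\nabla u\|_{L^2(N)}$. Homogeneous Taylor components about the center are orthogonal. Let $H_n\subset\mathcal H(\mathbb B)$ consist of the polynomials of degree at most $n$.

A *form* is a symmetric complex bilinear form, measured in operator norm. It has *degree at most $m$* if it depends only on the Taylor components of degree at most $m$. A map is *real* if it sends real arguments to real values. Other letters are local to the proof in which they are defined.

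We use the Caccioppoli and De Giorgi–Nash–Moser estimates and the classical bound (Littman et al., 1963)
$$0\le G_a(x,y)\le C|x-y|^{2-d}\log\frac{2d}{|x-y|}.\tag{1}$$

### Roadmap of the proofs

A.1 proves Theorem 1. A.2 collects tools, and A.3 constructs inclusions with prescribed response. A.4 places these inclusions on a tree. A.5 applies an entropy argument to the tree and proves Theorem 2. A.6 deduces Theorem 3.

### A.1 Construction of the learned basis

Write $\lambda P$ for the concentric dilate of a cube $P$. We use Theorem 1 of Hauck, Ma and Peterseim (2026):

> On solutions of $\nabla\cdot a\nabla u=0$ modulo constants, with energy norms, restriction from $3P$ to $P$ has $n$-th singular value at most $C\exp(-cn^{1/(d-1)})$.

**Proof of Theorem 1.** *Blocks.* Call two dyadic cubes of side $\delta=2^{-j}$ *near* if their centers are within $4\delta$ in the maximum norm. A *block* of level $j$ is a product $P\times P'$ of cubes that are not near but have near parents. On a block, $|x-y|_\infty\le10\delta$.

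The blocks of level at most $J$ tile $E^2$, apart from a set where $|x-y|_\infty\le5\cdot2^{-J}$. By (1), discarding this set costs $CJ4^{-J}$ in $\|\cdot\|_*$. This is at most $\varepsilon/3$ for some $J$ with $2^J\le C(L/\varepsilon)^{1/2}$.

*Low rank.* Reflect $a$ across the faces of $E$ and extend $G_a(\cdot,y)$ oddly. For a block $P\times P'$ and $y\in P'$, all poles of the extension are at distance at least $\delta/2$ from $8P$. By (1) and Caccioppoli's inequality, its energy on $6P$ is at most $\varepsilon^{-C}$.

Take the first $CL^{d-1}$ singular functions $u_i$ of the restriction from $6P$ to $2P$, with mean zero on $2P$, and put $u_0=1$. Let $v_i(y)$ be the corresponding coefficients of $G_a(\cdot,y)$, with $v_0(y)$ its mean on $2P$. The Poincaré and Moser inequalities give
$$\Big|G_a(x,y)-\sum_iu_i(x)v_i(y)\Big|\le\varepsilon/3,\qquad|u_i|,|v_i|\le\varepsilon^{-C}\qquad\text{on }P\times P'.$$

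*Sharing windows between blocks.* Sort the blocks of level $j$ into $O(1)$ classes by the offset of $P'$ from $P$ and by the index of $P$ modulo $32$. Fix a real even Gevrey bump $\chi$, equal to $1$ on $[-10,10]^d$ and supported in $(-11,11)^d$, with $|\hat\chi(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. Put
$$\Gamma_j(z)=\sum_{\nu\in\mathbb Z^d}\chi(2^j(z+\nu))\quad(j\ge5),\qquad\Gamma_j=1\quad(j<5).$$

Let $P_1\times P_1'$ and $P_2\times P_2'$ lie in one class, with $x\in P_1$ and $y\in P_2'$. Then $\Gamma_j(x-y)$ is $1$ if the blocks coincide and $0$ otherwise. Indeed, distinct blocks differ by an element of $32\delta\mathbb Z^d\setminus\mathbb Z^d$, and for $j<5$ a class has at most one block.

For each class and each $i$, let $U$ and $V$ be the sums of $u_i1_P$ and $v_i1_{P'}$ over the class. The low-rank approximations then add up to $O(JL^{d-1})=O(L^d)$ terms $U(x)\Gamma_j(x-y)V(y)$.

*Parseval form.* Since $G_a$ is symmetric, we may symmetrize this sum. Split $U$ and $V$ into positive and negative parts and apply
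$$U\otimes V+V\otimes U=(U+V)\otimes(U+V)-U\otimes U-V\otimes V .$$
We obtain $O(L^d)$ terms $\pm\frac12w(x)\Gamma_j(x-y)w(y)$ with $0\le w\le\varepsilon^{-C}$. Their signs and levels do not depend on $a$.

Choose $\Xi=\varepsilon^{-C}$, independent of $a$, with $\sum w^2\le\Xi$. Use the densities $w^2/\Xi$ and the convolution kernels $\pm\frac12\Xi\Gamma_j$. One extra window with zero multiplier makes the densities sum to one.

Finally, truncating $\Gamma_j$ at $K=\lceil C2^JL^2\rceil$ changes it uniformly by at most $C\exp(-c\sqrt{K2^{-J}})\le\varepsilon/(3\Xi)$. The kernel then changes by at most $\varepsilon/3$. ∎

### A.2 Scattering forms

**Lemma 1 (Inversion).** *Let $\Psi$ be a real holomorphic map on the open unit ball of a finite-dimensional normed space, with $\|\Psi(X)-X\|\le1/8$. Then $\Psi$ has a real holomorphic right inverse on the open ball of radius $1/4$.*

*Proof.* Cauchy's estimate gives $\|D\Psi-I\|\le1/4$ for $\|X\|\le1/2$. For $\|Y\|<1/4$, the map $X\mapsto Y+X-\Psi(X)$ is therefore a contraction of that closed ball. Its iterates from $0$ are real holomorphic in $Y$ and converge uniformly. ∎

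**Lemma 2 (Hermite interpolation).** *Fix a product grid with $\Lambda$ points per axis. Let $f$ be a polynomial of degree less than $\Lambda m'$ in each variable. Its coefficients are at most $C^{m'}\max|\partial^\gamma f(z)|/\gamma!$. The maximum is over grid points $z$ and indices with all $\gamma_i<m'$, and $C$ depends only on the grid.*

*Proof.* In one variable, $f(x)/\prod_z(x-z)^{m'}$ is the sum of its principal parts. By Cauchy's estimate for $\prod_{z'\ne z}(x-z')^{-m'}$ near $z$, their coefficients are at most $C^{m'}$ times the data. Multiply back by the denominator, and repeat in each variable. ∎

Fix $\zeta\in(0,1/4]$, to be chosen in A.5; constants may depend on it. A *perturbation* is a compactly supported measurable field $b$ of complex symmetric matrices with $\|b\|_\infty\le\zeta$.

Let $\Pi$ be the orthogonal projection onto gradients in $L^2(\mathbb R^d;\mathbb C^d)$. If $b$ vanishes off a ball $N$, its *scattering form* on $\mathcal H(N)$ is
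$$S_b(u,v)=\int_Nb(I+\Pi b)^{-1}\nabla u\cdot\nabla v .$$
By the Neumann series it is symmetric, holomorphic in $b$, and of norm at most $1$.

For $u\in H_n$, the *total field* $\tilde u$ solves $\nabla\cdot(I+b)\nabla\tilde u=0$ with $\nabla(\tilde u-u)\in L^2$. Thus $(I+\Pi b)\nabla\tilde u=\nabla u$. Call $b$ *invisible to $H_n$* if $\tilde u=u$ outside a compact set for all $u\in H_n$. Green's identity then gives $S_b=0$ on $H_n$.

Now let $\Omega$ be $\mathbb R^d$ or $E$, and let $b_0$ be a real perturbation. Put $\Pi_0F=\nabla w$, where $w$ is the finite-energy solution of $\nabla\cdot(I+b_0)\nabla w=\nabla\cdot F$ vanishing on $\partial\Omega$. Then $0\le\Pi_0\le4/3$. For a perturbation $b$ supported where $b_0=0$, let $T=b(I+\Pi_0b)^{-1}$. The resolvent identity gives
$$S_{b_0+b}(u,v)=S_{b_0}(u,v)+\int T\nabla\tilde u\cdot\nabla\tilde v\qquad(\Omega=\mathbb R^d),\tag{2}$$
where $\tilde u,\tilde v$ are the total fields of $b_0$. For $x,y$ off the support of $b$, it also gives
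$$G_{I+b}(x,y)=G_I(x,y)-\int T\nabla G_I(x,\cdot)\cdot\nabla G_I(y,\cdot)\qquad(\Omega=E,\ b_0=0).\tag{3}$$

**Lemma 3 (Weak scatterers add).** *Let $N_i\subset\Omega$ be finitely many disjoint balls on which $b_0=0$, with union $N$. Let $b=\sum b_i$, where $b_i$ vanishes off $N_i$ and $\|S_{b_i}\|\le\varsigma$ on $\mathcal H(N_i)$. For $u,v$ harmonic on $N$,*
$$\Big|\int T\nabla u\cdot\nabla v-\sum_iS_{b_i}(u,v)\Big|\le2\varsigma^2\|\nabla u\|_{L^2(N)}\|\nabla v\|_{L^2(N)}.$$

*Proof.* On $L^2(N)$ put $\Pi_1=\sum1_{N_i}\Pi1_{N_i}$, $T_1=b(I+\Pi_1b)^{-1}$ and $V=1_N\Pi_01_N-\Pi_1$. Two applications of the resolvent identity give
$$T=T_1-T_1VT_1+T_1VTVT_1 .$$
Let $P$ project onto the fields that are gradients of harmonic functions on each ball. Every $VF$ is a divergence-free gradient on each ball, and $V$ is self-adjoint. Hence $V=PVP$.

The operator $S=PT_1P$ is the direct sum of the $S_{b_i}$, and $PTP-S=-SVS+SVTVS$. As a difference of positive operators, $V$ has norm at most $4/3$. Also $\|T\|\le3/8$. The bound follows. ∎

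### A.3 Inclusions with prescribed scattering

**Definition 1.** For $0<s\le1$, degree $n$ is *$s$-realizable* if there is a real holomorphic map $Q\mapsto b(Q)$, from the forms on $H_n$ of norm less than $s$ to the perturbations vanishing off $\mathbb B$, such that $S_{b(Q)}=Q$ on $H_n$.

We will show that $s=e^{-Cn}$ is possible, by building an inclusion of degree $n$ from boundedly many inclusions of much lower degree.

**Lemma 4 (Shrinking).** *Let degree $3m-2$ be $s$-realizable, let $0<\tau<s$, and let $N$ be a ball. To each form $Q$ on $\mathcal H(N)$ of degree at most $m$ and norm less than $1$ one can assign, real holomorphically, a perturbation $b$ vanishing off $N$ with*
$$\|S_b-\tau Q\|\le2(\tau/s)^{1+1/d}\quad\text{on all of }\mathcal H(N).$$

*Proof.* By scaling take $N=\mathbb B$. Define $\delta<1$ by $\delta^{2m+d-2}=\tau/s$, and let $Du=u(\delta\,\cdot)$. The form $\tau\delta^{2-d}Q(D^{-1}\cdot,D^{-1}\cdot)$ has norm less than $s$ on $H_{3m-2}$. Realize it by $b'$ and put $b=b'(\cdot/\delta)$.

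Then $S_b(u,v)=\delta^{d-2}S_{b'}(Du,Dv)$, which equals $\tau Q$ on $H_{3m-2}$. In the remaining terms one argument has only components of degree at least $3m-1$, and the other of degree at least $1$. They contribute at most $2\delta^{3m+d-2}$. Finally, $(3m+d-2)/(2m+d-2)\ge1+1/d$. ∎

The next lemma gives shells that cannot be seen from outside but alter the field inside.

**Lemma 5 (Invisible lenses).** *Let $0<\mu<1$ and $0<t\le e^{-Cn}$. There are real perturbations $b^\pm$ supported in $\{1/2\le|x|\le1\}$ with the following property. For every homogeneous harmonic $P$ of degree $1\le\ell\le n$, the total field equals $P$ for $|x|\ge1$ and $A_\ell^\pm P$ for $|x|\le1/2$, where*
$$A_\ell^\pm=1+O(t^2e^{Cn}),\qquad A_\ell^+-A_\ell^-=t^2\mu^\ell+O(t^3e^{Cn}).$$

*Proof.* Take $b=g(r)(I-xx^T/r^2)$, where $r=|x|$. Put $j=2\ell+d-2$ and $\omega=\ell(\ell+d-2)/j$. By variation of constants, $(X(r)+Y(r)r^{-j})P(x)$ is a solution when
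$$r\frac{d}{dr}\binom XY=\omega g\begin{pmatrix}1&r^{-j}\\-r^j&-1\end{pmatrix}\binom XY .$$
Start from $(X,Y)=(1,0)$ at $r=1/2$, and write $\langle g\rangle_i=\int gr^i\,dr/r$. If $\langle g\rangle_0=0$ and $|g|\le te^{Cn}$, Picard iteration gives
$$Y(1)=-\omega\langle g\rangle_j+O(t^2e^{Cn}),$$
$$X(1)=1-\omega^2\iint_{r'<r}g(r)g(r')\Big(\frac{r'}r\Big)^j\frac{dr'\,dr}{r'r}+O(t^3e^{Cn}).$$

On any fixed subinterval of $[1/2,1]$, the moments $\langle g\rangle_i$ with $|i|\le2n+d$ can be prescribed linearly, with $\|g\|_\infty$ at most $e^{Cn}$ times the data. Indeed, expansion in Legendre polynomials bounds the inverse Gram matrix of these powers by $e^{Cn}$.

Fix disjoint intervals $I_1<I_2<I_3$. Choose real $g_i$ on $I_i$ with $\langle g_i\rangle_0=0$ and, for all $\ell\le n$,
$$\langle g_1\rangle_j=1,\qquad\langle g_2\rangle_j=0,\qquad\langle g_3\rangle_j=-1,\qquad\langle g_2\rangle_{-j}=\frac{\mu^\ell}{2\omega^2}.$$
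For $y$ in the unit polydisc of $\mathbb C^n$, choose $g_y$ linearly with $\langle g_y\rangle_0=0$ and $\langle g_y\rangle_j=-y_\ell/\omega$. Let
$$g=t(g_1\pm g_2+g_3)+\eta g_y .$$

For $0<\eta\le t$ we have $|Y(1)-\eta y_\ell|\le t^2e^{C_1n}$, with $C_1$ independent of $\eta$. Take $\eta=8t^2e^{C_1n}$. Lemma 1 gives a real $y$ for which $Y(1)=0$ for every $\ell\le n$. For this $y$,
$$X(1)=1-t^2e_\ell\mp t^2\mu^\ell/2+O(t^3e^{Cn}),$$
where $e_\ell=O(e^{Cn})$ does not depend on the sign. Put $A_\ell^\pm=1/X(1)$. ∎

**Definition 2.** A *probe* for degree $n$ consists of a real perturbation $b_0$ supported in $\mathbb B$ and invisible to $H_n$, together with finitely many disjoint balls $N_i\subset\mathbb B$ on which $b_0=0$. It has *order $m$ and cost $\mathsf c\ge1$* if there is a real linear map $Q\mapsto(Q_i)$, from forms on $H_n$ to forms of degree at most $m$ on $\mathcal H(N_i)$, with
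$$\|Q_i\|\le\mathsf c\|Q\|,\qquad\sum_iQ_i(\tilde u,\tilde v)=Q(u,v)\quad(u,v\in H_n).$$

**Lemma 6 (Probes).** *(a) Every degree has a probe of order $1$ and finite cost.*

*(b) For each integer $\Lambda\ge1$, every degree $n$ has a probe of order $3d(\lfloor2n/\Lambda\rfloor+1)$ and cost $e^{C_\Lambda n}$.*

*Proof.* In case (a) take $\Lambda=2n+1$. Put $m'=\lfloor2n/\Lambda\rfloor+1$ and $m_1=dm'$. The order is $m=1$ in case (a) and $m=3m_1$ in case (b). Constants may depend on $\Lambda$, but not on the lens strength $t$.

*Geometry.* Choose $2\Lambda$ rationally independent numbers in $(0,1/(10d))$ and split them into two sets of size $\Lambda$. Let $Z,Z'$ be the $d$-th Cartesian powers of these sets. To each $(z,z',\mu)\in Z\times Z'\times\{\frac12,\frac14\}$ attach the point $o$ defined by
$$o+\mu(z-o)=z'.$$
These points are distinct. Choose $\varrho$ so that the balls $\mathbb B(o,\varrho)$ are disjoint and lie in $\mathbb B(0,3/4)$.

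Around each $o$ place the lenses of Lemma 5 for its value of $\mu$, with $b^+$ scaled by $\varrho$ and $b^-$ by $\varrho/4$. The sum $b_0$ of all lenses is invisible to $H_n$. Let $A^\pm$ multiply the component of degree $\ell$ about $o$ by $A^\pm_\ell$. The total field of $u$ is

- $u$ in the exterior region $3/4<|x|<1$;
- $A^+u$ in the gap $\varrho/4<|x-o|<\varrho/2$;
- $A^-A^+u$ in the core $|x-o|<\varrho/8$.

In each of these regions fix a product grid with $\Lambda$ points per axis. Surround the grid points $z_i$ by small disjoint balls $N_i$ within the region.

*Duality.* A symmetric tensor in $H_n\otimes H_n$ is a polynomial $F(x,y)=F(y,x)$, taken modulo functions of one variable. For $\alpha,\beta\ne0$ write
$$F_{\alpha\beta}=\frac{\partial_x^\alpha\partial_y^\beta F}{\alpha!\,\beta!},\qquad|F|=\max_{\alpha,\beta\ne0}|F_{\alpha\beta}(0,0)|.$$
Let $\tilde F$ be obtained by taking total fields in both variables. The transpose of $(Q_i)\mapsto\sum Q_i(\tilde u,\tilde v)$ sends $F$ to the numbers $\tilde F_{\alpha\beta}(z_i,z_i)$ with $|\alpha|,|\beta|\le m$. Let $\mathcal O$ be their largest modulus.

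All norms involved are equivalent to Euclidean coefficient norms up to factors $e^{Cn}$. It therefore suffices to prove $|F|\le e^{Cn}\mathcal O$; the pseudoinverse then supplies the map $Q\mapsto(Q_i)$.

*Leaving the diagonal.* For a fixed $o$, let $F^0=F$, $F^1$, $F^2$ be the polynomials that represent $\tilde F$ in the exterior, the gap and the core. Apply Lemma 2 to the polynomials $x\mapsto F^i_{\alpha\beta}(x,x)$, whose degree is at most $2n<\Lambda m'$. This gives
$$|F^i_{\alpha\beta}(x,x)|\le e^{Cn}\mathcal O\qquad(|x|\le1).\tag{4}$$
Here $|\alpha|=|\beta|=1$ in case (a), and $1\le|\alpha|,|\beta|\le2m_1$ in case (b). By Lemma 5, coefficientwise,
$$2F^1-F^0-F^2=t^2\big[F(x,o+\mu(y-o))+F(o+\mu(x-o),y)\big]+O(t^3e^{Cn}|F|).$$
Differentiate at $x=y=z$. For the same $\alpha,\beta$ and all $(z,z',\mu)$ we obtain
$$\big|\mu^{|\beta|}F_{\alpha\beta}(z,z')+\mu^{|\alpha|}F_{\alpha\beta}(z',z)\big|\le\mathcal E:=e^{Cn}(t^{-2}\mathcal O+t|F|).\tag{5}$$

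*Case (a).* Write $F_{ij}=\partial_{x_i}\partial_{y_j}F$. By symmetry of $F$, (5) bounds $F_{ij}+F_{ji}$ on $Z\times Z'$. These values determine $F$. Indeed, if they vanish, then $F_{ij}+F_{ji}$ vanishes identically. The array $\partial_{x_k}F_{ij}$ is then symmetric in $(k,i)$ and antisymmetric in $(i,j)$, so it is zero. Likewise $\partial_{y_k}F_{ij}=0$. Thus $(F_{ij})$ is a constant matrix that is both antisymmetric and symmetric, and $F=0$. By finite dimensionality, $|F|\le C\mathcal E$.

*Case (b).* Let $1\le|\alpha|\le m_1<|\beta|\le2m_1$. Divide (5) by $\mu^{|\alpha|}$ and subtract the instances $\mu=\frac12$ and $\mu=\frac14$. This gives $|F_{\alpha\beta}|\le e^{Cn}\mathcal E$ on $Z\times Z'$.

These are the data needed to apply Lemma 2, in $2d$ variables, to each $F_{\alpha\beta}$ with $|\alpha|=1$ and $|\beta|=m_1+1$. Hence every coefficient of $F$ with $|\beta|>m_1$ is at most $e^{Cn}\mathcal E$. Symmetry covers $|\alpha|>m_1$, and (4) for $F^0$ at $x=0$ covers the rest.

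In both cases $|F|\le e^{Cn}(t^{-2}\mathcal O+t|F|)$. Choose $t=e^{-C'n}$ small enough to absorb the last term. ∎

**Proposition 7 (Realization).** *Every degree $n$ is $e^{-Cn}$-realizable.*

*Proof.* A form on $H_1$ can be written $\int_{\mathbb B}\mathsf Q\nabla u\cdot\nabla v$ with a constant symmetric matrix $\mathsf Q$. The perturbation $\tau\mathsf Q1_{\mathbb B}$ has scattering form $\tau Q+O(\tau^2)$ on $H_1$. By Lemma 1, degree $1$ is $s$-realizable for some $s>0$.

Suppose degree $n$ has a probe of order $m$ and cost $\mathsf c$, and degree $3m-2$ is $s$-realizable. For $\|Q\|<1$, apply Lemma 4 to $Q_i/\mathsf c$ in each $N_i$, and let $b$ be the sum of the resulting perturbations. We have $\|\nabla\tilde u\|_{L^2(\mathbb B)}\le\frac43\|\nabla u\|_{L^2(\mathbb B)}$. So (2) and Lemma 3, with $\varsigma=3\tau/s$, give
$$\|S_{b_0+b}-\tau Q/\mathsf c\|\le36(\tau/s)^{1+1/d}\quad\text{on }H_n .$$
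For $\tau=s\,(s/(300\mathsf c))^d$ the right side is at most $\tau/(8\mathsf c)$. By Lemma 1,
$$\text{degree }n\text{ is }\big(s/(300\mathsf c)\big)^{d+1}\text{-realizable}.\tag{6}$$

Lemma 6(a) and (6) show that every degree is realizable with some positive radius.

Now use Lemma 6(b) with $\Lambda=72d(d+1)$. For $n\ge36d(d+1)$ its order satisfies $3m-2\le n/(2(d+1))$. If each degree $n'<n$ is $e^{-C_*n'}$-realizable, then (6) gives a radius of at least $e^{-C_*n/2-Cn}$, with $C$ independent of $C_*$. The induction closes once $C_*\ge2C$ and $C_*$ covers the finitely many smaller degrees. ∎

### A.4 Media that store information at every scale

Let $n=2^\nu\ge2$, and put
$$h=n+\nu,\qquad q=2^{d-1},\qquad r=q^\nu=n^{d-1}.$$
We use words over the $q$-letter alphabet $\mathsf D=\{-1,1\}^{d-1}\times\{0\}\subset\mathbb R^d$. Let $z_*$ be the center of $E$, and let $0<\rho\le1/10$. For a word $v$ define
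$$z_v=z_*+\sum_{i=1}^{|v|}\rho^iv_i,\qquad s_v=\rho^{|v|+1},\qquad N_v=\mathbb B(z_v,s_v/4).$$
If $w$ properly extends $v$, then $\frac34s_v\le|z_w-z_v|_\infty\le\frac54s_v$. If neither word extends the other, then $|z_w-z_v|\ge s_v/\rho$. In particular the balls $N_v$ are disjoint.

A *node* is a word with $3h\le|v|<3h+n$. A *leaf* is a word of length $4h$. A *parameter* $\theta$ assigns to each node a symmetric $r\times r$ matrix $\theta_v$ with entries in $\{0,\dots,2^n-1\}$.

**Proposition 8 (Hard media).** *For a suitable $\rho=\rho(d)$, there are numbers $\eta,\varrho\ge e^{-Cn}$, with $\varrho\le\rho^{4h+1}/8$, and real perturbations $b_\theta$ whose Green's functions $G_\theta=G_{I+b_\theta}$ have the following property.*

*Suppose $\theta_v\ne\theta'_v$, and $\theta,\theta'$ agree at all nodes that are proper prefixes of $v$. Then for every word $\sigma$ of length $4h-|v|-\nu-1$ there are distinct $u,u'\in\mathsf D^{\nu+1}$ such that*
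$$|G_\theta-G_{\theta'}|>2\eta\quad\text{on }\mathbb B(z_{vu\sigma},\varrho)\times\mathbb B(z_{vu'\sigma},\varrho).$$

The conclusion holds for every suffix $\sigma$ and whatever the parameters are at the other nodes.

*Proof.* Put $k=8dn$. Until $\rho$ is fixed, $C$ depends only on $d$.

*Multipoles that see one subtree.* Index the matrices by $\gamma\in\{0,\dots,n-1\}^{d-1}$. On $\mathbb R^{d-1}$ let $f_\gamma(\xi)=|\xi|^{2k-2|\gamma|}\xi^\gamma$, which has degree $\ell=2k-|\gamma|\in[k,2k]$. Its harmonic extension to $\mathbb R^d$ is
$$P_\gamma=\sum_j(-1)^j\frac{\xi_d^{2j}}{(2j)!}\,\Delta^jf_\gamma .$$
The absolute values of its coefficients sum to at most $2^\ell d^k\le C^k$. Let $[\,\cdot\,]_\ell$ denote the Taylor component of degree $\ell$ at the origin, and define
$$\lambda_{v\gamma}(\varphi)=s_v^{d-2}(2\ell+d-2)\int_{\partial\mathbb B}P_\gamma\,[\varphi(z_v+s_v\,\cdot)]_\ell\,dS .$$

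Let $\Phi$ be the fundamental solution of $-\Delta$. Take a leaf point $x=z_w$ and put $\xi=(x-z_v)/s_v$, so that $\xi_d=0$. The expansion of $\Phi$ in zonal harmonics gives
$$\lambda_{v\gamma}(\Phi(x-\cdot))=|\xi|^{2-d}P_\gamma(\xi/|\xi|^2)=|\xi|^{2-d-2k}\xi^\gamma .$$
Let $\pi_{v\gamma}(x)$ be this number if $w$ extends $v$, and $0$ otherwise. In the first case the number is at most $C^k$ in modulus, and in the second at most $\rho^k$.

The function $\Phi(x-\cdot)-G_I(x,\cdot)$ is harmonic and bounded by $C$ on $E$. Interior estimates bound $\lambda_{v\gamma}$ of it by $C^ks_v^\ell\le(C\rho)^k$. Therefore
$$|\lambda_{v\gamma}(G_I(x,\cdot))-\pi_{v\gamma}(x)|\le(C\rho)^k .$$
Define
$$Q_v=\sum_{\gamma,\gamma'}\theta_{v,\gamma\gamma'}\,\lambda_{v\gamma}\otimes\lambda_{v\gamma'},\qquad F_\theta(x,y)=\sum_{v,\gamma,\gamma'}\theta_{v,\gamma\gamma'}\,\pi_{v\gamma}(x)\pi_{v\gamma'}(y).$$
There are at most $C^n$ terms, with coefficients below $2^n$. At leaf points we thus have
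$$\Big|\sum_vQ_v\big(G_I(x,\cdot),G_I(y,\cdot)\big)-F_\theta(x,y)\Big|\le(C\rho)^k.\tag{7}$$

*Separation.* Take $\theta,\theta',v,\sigma$ as in the statement. Let $x=z_{vu\sigma}$ and $y=z_{vu'\sigma}$, where $u,u'$ have fixed, different first letters. Only prefixes of $v$ contribute to $F_\theta(x,y)$. With $\xi'=(y-z_v)/s_v$,
$$(F_\theta-F_{\theta'})(x,y)=(|\xi||\xi'|)^{2-d-2k}\sum_{\gamma,\gamma'}(\theta_v-\theta'_v)_{\gamma\gamma'}\,\xi^\gamma\xi'^{\gamma'}.$$
The prefactor is at least $C^{-k}$. The sum is a nonzero integer polynomial of degree less than $n$ in each of its $2d-2$ variables.

As the last $\nu$ letters of $u$ and $u'$ vary, $(\xi,\xi')$ runs over a product grid. Each factor lies in $[-2,2]$ and is a translate of the $n$-point set $\{\sum_{i=1}^\nu\pm\rho^i\}$. In this set, the product of the distances from one point to all the others is at least
$$\prod_{i=1}^\nu\rho^{\,i2^{\nu-i}}\ge\rho^{2n}.$$
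So its Lagrange polynomials have coefficients at most $3^n\rho^{-2n}$. Our polynomial has a coefficient of modulus at least $1$. Interpolating in each variable, we find a grid point at which
$$|F_\theta-F_{\theta'}|\ge\delta:=C^{-k}\rho^{4dn}=C^{-k}\rho^{k/2}.\tag{8}$$
Fix $\rho=\rho(d)$ so small that the right side of (7) is at most $\delta/8$. From now on $\delta$ and all the scales $s_v$ are at least $e^{-Cn}$.

*Realization.* Each $Q_v$ has degree at most $2k$ and norm less than $e^{Cn}$ on $\mathcal H(N_v)$. By Proposition 7 and Lemma 4, for $\tau\le e^{-Cn}$ there are real perturbations $b_v$ vanishing off $N_v$ with
$$\|S_{b_v}-\tau Q_v\|\le e^{Cn}\tau^{1+1/d}.$$
Put $b_\theta=\sum_vb_v$. For a leaf point $x$, the energy of $G_I(x,\cdot)$ on the node balls is at most $e^{Cn}$. At distinct leaf points, (3), Lemma 3 and (7) give
$$|G_\theta-G_I+\tau F_\theta|\le\tau\delta/8+e^{Cn}\tau^{1+1/d}\le\tau\delta/4,$$
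where $\tau=e^{-C'n}$ with $C'$ large and independent of $\theta$. At the pair found in (8), it follows that $|G_\theta-G_{\theta'}|\ge\tau\delta/2$.

On the product of two distinct leaf balls, $G_\theta$ is harmonic in each variable and at most $e^{Cn}$ by (1). Its gradient on the half-size balls is therefore at most $e^{Cn}$. For $\varrho=e^{-C''n}$ with $C''$ large, the gap remains at least $\tau\delta/4$ on the $\varrho$-balls. Take $\eta=\tau\delta/10$. ∎

### A.5 The entropy argument

We use the Murat–Tartar and Lurie–Cherkaev description of two-phase mixtures (Allaire, 2002, Chapter 2). Let $\underline a$ and $\bar a$ be the harmonic and arithmetic means of $a_\pm$.

> A measurable symmetric matrix field is an H-limit of media in $\mathcal M_2$ if, almost everywhere, its eigenvalues $\lambda_i$ lie in $[\underline a,\bar a]$ and satisfy, for both signs,
> $$\sum_i\frac1{|\lambda_i-a_\pm|}\le\frac1{|\underline a-a_\pm|}+\frac{d-1}{|\bar a-a_\pm|}.$$

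**Proof of Theorem 2.** *Passing to two phases.* Let $a_0=(\underline a+(d-1)\bar a)/d$. By strict convexity, $a_0I$ satisfies all these conditions strictly. Fix $\zeta$ so that $a_0(I+b)$ satisfies them for every real perturbation $b$.

H-convergence implies convergence of the Green's functions as distributions. They are locally equicontinuous off the diagonal and obey (1), so they converge in $\|\cdot\|_1$. Hence each $G_\theta$ is within $\varepsilon$ of $a_0G_a$ for some $a\in\mathcal M_2$. Using the features $\phi_\theta,\psi_\theta$ of that medium, the rule $a_0\kappa$ approximates $G_\theta$ within $C\varepsilon$.

*Choosing sample points.* Write each leaf as $gw$, with $g\in\mathsf D^{3h}$ and $w\in\mathsf D^h$. We call $g$ its *copy*. Choose independent uniform vectors $\omega_w\in\mathbb B(0,\varrho)$ and put $x_{gw}=z_{gw}+\omega_w$. The offset $x_{gw}-x_{gw'}$ does not depend on $g$.

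For fixed $\theta$, sum the absolute errors at all pairs $(x_{gw},x_{gw'})$ with $w\ne w'$. The balls are disjoint, so this sum has expectation at most $C\varepsilon\varrho^{-2d}$. That is at most $\eta/2$ if $\varepsilon\le e^{-C_2n}$ for a suitable $C_2$. Let $n$ be the largest power of two with this property, so that $n\ge L/(2C_2)$.

By Markov's inequality and averaging over $\theta$, one choice of $(\omega_w)$ makes all these errors at most $\eta$ for at least half of the parameters. Fix this choice.

*Removing the offset features.* If $B'\ge q^h$, then $B'\ge2^n\ge\varepsilon^{-c}$ and we are done. Assume $B'<q^h$.

At most $q^{2h}$ offsets occur. Among the parameters just selected, keep those on which $\psi_\theta$ takes its most frequent list of values at these offsets. They form a set $\Theta'$ whose density among all parameters is at least
$$2^{-1-B'q^{2h}}\ge2^{-q^{3h}}.$$
The parameter space is a product over the $q^{3h}$ copies. So for some copy $g$, the projection of $\Theta'$ onto that factor has density at least $1/2$.

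Let $\vartheta$ be uniform on this projection. For each value of $\vartheta$ fix a preimage $\theta\in\Theta'$, and put $W_w=\phi_\theta(x_{gw})$. For $0\le\ell<n$, let $\vartheta_\ell$ list the matrices at the $q^\ell$ nodes of length $3h+\ell$ in this copy.

Write $\operatorname{Ent}$ for Shannon entropy in bits. The entropy of $\vartheta$ is within one bit of that of the uniform law on the whole factor. By the chain rule,
$$\operatorname{Ent}(\vartheta_\ell\mid\vartheta_{<\ell})\ge q^\ell n\frac{r(r+1)}2-1\ge\frac{q^\ell nr^2}2.\tag{9}$$

*Adding up the scales.* For a word $\sigma$, let $W[\sigma]$ list the features $W_w$ of all $w$ that end in $\sigma$.

If $|\sigma|=n-\ell-1$, then $W[\sigma]$ and $\vartheta_{<\ell}$ determine $\vartheta_\ell$. Indeed, two outcomes with the same $W[\sigma]$ give $\kappa$ identical arguments at every pair of distinct sample points of this copy ending in $\sigma$. Their Green's functions differ there by at most $2\eta$. If they also share $\vartheta_{<\ell}$, Proposition 8 forces them to share $\vartheta_\ell$.

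For $0\le\ell\le n$ define
$$\mathcal I_\ell=\sum_{|\sigma|=n-\ell}\operatorname{Ent}(W[\sigma]\mid\vartheta_{<\ell}).$$
Each list $W[\sigma]$ is the union of the lists $W[e\sigma]$, $e\in\mathsf D$. Subadditivity, the preceding paragraph and (9) give
$$\begin{aligned}\mathcal I_\ell&\ge\sum_{|\sigma|=n-\ell-1}\operatorname{Ent}(W[\sigma]\mid\vartheta_{<\ell})\\&=q^{n-\ell-1}\operatorname{Ent}(\vartheta_\ell\mid\vartheta_{<\ell})+\mathcal I_{\ell+1}\ \ge\ \tfrac12q^{n-1}nr^2+\mathcal I_{\ell+1}.\end{aligned}$$
Now $\mathcal I_n\ge0$ and $\mathcal I_0\le q^hB=q^nrB$. Summing over the $n$ scales,
$$B\ge\frac{n^2r}{2q}=\frac{n^{d+1}}{2^d}\ge cL^{d+1}.\qquad∎$$

### A.6 Lower bounds on the basis size

**Proof of Theorem 3.** We may assume $M\le\varepsilon^{-1/20}$, since otherwise all conclusions hold. We have $|\Gamma_{mm'}|\le\varepsilon^{-A'}$ for some $A'=A'(A,d)$.

Round the windows $\sqrt{p(x,m)}$, and the real and imaginary parts of $\Gamma_{mm'}$, toward zero to multiples of $\varepsilon^{A'+4}$. The kernel changes by at most $\varepsilon$. It now has the form in Theorem 2, with error $2\varepsilon$ and
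$$B\le CML,\qquad B'\le CM^2L .$$
Either alternative of Theorem 2 gives $M\ge cL^d$. This proves part 1.

For part 2, let $\phi_a(x)$ record which phase contains $x$, and let $\kappa$ evaluate $P$. Then $B=1$, so $CM^2L\ge(2\varepsilon)^{-c}$. The claim follows after decreasing $c$.

For part 3, the layer has rank at most $M(2K+1)^d\le N:=\lceil\varepsilon^{-1.9}\rceil$. By the min–max principle, the $j$-th singular value of the Green's operator is at most $Cj^{-2/d}$. The singular values of the error are therefore all at most $\varepsilon$, and the $(N+j)$-th is at most $Cj^{-2/d}$. Hence
$$\|\mathsf K-G_a\|_1^2\le\|\mathsf K-G_a\|_{\rm HS}^2\le2N\varepsilon^2+CN^{1-4/d}\le C\varepsilon^{1/10}.$$
Apply parts 1 and 2 with accuracy $\varepsilon^{1/21}$ and exponent $21A$. ∎

## Appendix B. Limitations and broader impact

The theorems concern one kernel layer acting linearly on the source. Its features may come from an arbitrarily deep network applied to the medium. The lower bounds do not cover several layers acting on the source, windows that depend on the source, or the task $a\mapsto u$ with one fixed source.

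The results are asymptotic and worst-case over media, so they do not predict the best $M$ on a given benchmark. Theorem 1 shows that good windows exist, but not that training finds them. Within this scope, Theorem 2 gives a standard of feature efficiency that applies equally to spectral, graph and attention layers.

## References

- Alger, N., Rao, V., Myers, A., Bui-Thanh, T., Ghattas, O. (2018). Scalable matrix-free adaptive product-convolution approximation for locally translation-invariant operators. arXiv:1805.06018.
- Allaire, G. (2002). *Shape Optimization by the Homogenization Method.* Springer.
- Ammari, H., Deng, Y., Kang, H., Lee, H. (2012). Reconstruction of inhomogeneous conductivities via the concept of generalized polarization tensors. arXiv:1211.4495.
- Ammari, H., Kang, H., Lee, H., Lim, M. (2013). Enhancement of near cloaking using generalized polarization tensors vanishing structures. Part I. *Comm. Math. Phys.* 317.
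- Bebendorf, M., Hackbusch, W. (2003). Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95.
- Camar-Eddine, M., Seppecher, P. (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12.
- Chesnel, L., Hyvönen, N., Staboulis, S. (2015). Construction of indistinguishable conductivity perturbations for the point electrode model in electrical impedance tomography. *SIAM J. Appl. Math.* 75.
- Escande, P., Weiss, P. (2016). Approximation of integral operators using convolution-product expansions. arXiv:1604.04374.
- Fan, Y., Lin, L., Ying, L., Zepeda-Núñez, L. (2018). A multiscale neural network based on hierarchical matrices. arXiv:1807.01883.
- Gavoille, C., Peleg, D., Pérennes, S., Raz, R. (2004). Distance labeling in graphs. *J. Algorithms* 53.
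- Hauck, M., Ma, C., Peterseim, D. (2026). Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230.
- Jin, K. (2026). Local approximation widths for elliptic equations with measurable coefficients. Manuscript, cited in Hauck et al. (2026).
- Kovachki, N., Lanthaler, S., Mishra, S. (2021). On universal approximation and error bounds for Fourier neural operators. *J. Mach. Learn. Res.* 22.
- Lanthaler, S., Stuart, A. M. (2023). The parametric complexity of operator learning. arXiv:2306.15924.
- Li, Z., et al. (2020). Fourier neural operator for parametric partial differential equations. arXiv:2010.08895.
- Littman, W., Stampacchia, G., Weinberger, H. F. (1963). Regular points for elliptic equations with discontinuous coefficients. *Ann. Scuola Norm. Sup. Pisa* 17.
- Ma, C. (2026). A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. *Found. Comput. Math.* 26.
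- Sarieddine, L., Jimenez, R. (2026). Singular value counts and metric entropy in Calderón's inverse conductivity problem. arXiv:2611.37652.
- Zhao, X., Aviles-Rivero, A. I. (2026). Don't fix the basis – learn it: spectral representation with adaptive basis learning for PDEs. arXiv:2605.10451.
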